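# A short proof of the optimality of linearly decaying weights for time-varying processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of a multivariate process by an average of noisy measurements with nonnegative weights, when every coordinate of the process has bounded one-step changes. Den Boer (2013) showed that a natural upper bound on the worst-case expected squared error is minimized by a truncated linear weight function. The minimizer is unique up to scaling, and stops depending on the sample size after an explicitly bounded number of periods. We give a short, self-contained proof of the whole theorem. The weights are defined by a known scalar equation, and one application of the Cauchy-Schwarz inequality shows both that they are optimal and that no others are. No derivatives or Lagrange multipliers are needed. The same method recovers den Boer's results for bounded processes and, for a positive noise level, for one-dimensional random walks.

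**Keywords:** min-max estimation, time-varying parameters, triangular kernel, Cauchy-Schwarz inequality.

## 1 Introduction

A decision maker who tracks a drifting parameter has to choose how much to rely on old measurements. Using many of them averages out the noise, but the older ones describe a value that the parameter may have left long ago. If no model for the drift can be trusted, it is natural to bound its speed and to select the weights that do best in the worst case.

Den Boer (2013) formulates this as a min-max problem and solves it for three classes of processes. The main result, Theorem 2 of that paper, concerns bounded one-step changes: the optimal weights decrease linearly until they reach zero, and are eventually independent of the number of observations. The proof obtains a minimizer from compactness and its uniqueness from strict convexity. It then orders the weights by an exchange argument, differentiates the objective, bounds the support by contradiction, and compares the minimizers for consecutive sample sizes.

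Such problems have a longer history in nonparametric regression. Min-max linear weights are studied by Legostaeva and Shiryaev (1971) in continuous time, by Legostaeva (1972) for sequences, and by Sacks and Ylvisaker (1978) for approximately linear models. The closest work to ours is Jin et al. (2011, Theorem 1), who solve the quadratic program below with arbitrary nonnegative bias coefficients. Both the triangular weights and our equation (3) for their width are special cases of their formulas. The proof in Jin et al. (2012, Section 4.1), which allows unequal variances, is the shortest earlier solution of this program known to us. It starts from a minimizer, checks a constraint qualification, applies the Karush-Kuhn-Tucker theorem, separates active from inactive constraints, and reduces two equations for the multipliers to one equation for the width. Anava and Levy (2016) use the Karush-Kuhn-Tucker conditions for a related criterion, and Keehan et al. (2025) study triangular weights for drifting distributions.

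In this paper we show that the equation for the width is the only part of this machinery that is needed. Its solution gives a lower bound on the objective, valid for all weights, and exactly one normalized weight vector attains that bound. This settles existence, uniqueness and shape at once. Independence of the sample size follows because the late terms of the equation are zero.

Verifying a guessed solution by an inequality is a classical idea. Hodges and Lehmann (1956) treat the extremal problem for the parabolic density in this way, and our bound can be read as the supporting-hyperplane test for the point of a polytope nearest to the origin (Wolfe, 1976). Our contribution is the resulting proof, which uses no result from any of these papers.

Section 2 recalls the model. Section 3 states the results, numbered as in den Boer (2013), with the main theorem in Section 3.2. Section 4 discusses the method. The Appendix contains the proofs, and the three theorems are proved independently of each other.

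**Notation.** We put $(a)^+=\max\{a,0\}$, and $\lceil a\rceil$ is the least integer that is at least $a$. The Euclidean norm is $\|\cdot\|$, and $\Delta_t=\{x\in[0,\infty)^t : x_1+\dots+x_t=1\}$. Sums without limits run from $1$ to $t$.

## 2 Estimation by weighted averages

An $\mathbb R^m$-valued process $(Y(s))_{s\in\mathbb N}$ with $\sup_s E\|Y(s)\|<\infty$ is observed through $z(s)=Y(s)+\epsilon(s)$. Each coordinate of the noise has mean zero and is uncorrelated over time, and

$$\sigma^2=\sum_{j=1}^m\sup_{s}E[\epsilon_j(s)^2]<\infty .$$

A *weight function* at time $t$ is a map $\varphi:\{0,\dots,t-1\}\to[0,\infty)$ that is not identically zero. Values at larger arguments would not affect the estimator. Up to a positive factor, $\varphi$ is described by the vector $x\in\Delta_t$ with

$$x_k=\frac{\varphi(k-1)}{\varphi(0)+\dots+\varphi(t-1)},\qquad k=1,\dots,t. \tag{1}$$

The corresponding weighted least-squares estimator is $\hat Y[\varphi](t)=\sum_k x_k\,z(t+1-k)$. It is used to predict $Y(t+1)$, so $x_k$ is the weight of the measurement that is then $k$ periods old.

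## 3 Optimal weights

Suppose that $Y$ belongs to a known class $\mathcal Y$. In the notation (1), the criterion of den Boer (2013, equations (5) and (6)) is

$$G_{t+1,\mathcal Y}(\varphi)=\sup_{Y\in\mathcal Y}E\Big\|\sum_k x_k\big(Y(t+1)-Y(t+1-k)\big)\Big\|^2+\sigma^2\sum_k x_k^2 . \tag{2}$$

The first term accounts for the drift and the second for the noise. The worst-case value of $E\|\hat Y[\varphi](t)-Y(t+1)\|^2$ is at most $2G_{t+1,\mathcal Y}(\varphi)$. It equals $G_{t+1,\mathcal Y}(\varphi)$ if the noise is homoscedastic and uncorrelated with $Y$ (den Boer, 2013, Proposition 1). These facts serve only as motivation, since the theorems concern (2) itself.

### 3.1 Bounded processes

Fix $d=(d_1,\dots,d_m)\in(0,\infty)^m$, and let $\mathcal Y$ consist of the processes with $|Y_j(s)|\le d_j$ a.s. for all $j$ and $s$.

**Theorem 1.** *For every $t\in\mathbb N$, the constant weight function $\varphi\equiv 1/t$ minimizes $G_{t+1,\mathcal Y}$.*

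### 3.2 Bounded one-step changes

Fix $d\in(0,\infty)^m$, and let $\mathcal Y$ consist of the processes with $|Y_j(s+1)-Y_j(s)|\le d_j$ a.s. for all $j$ and $s$. Write

$$r=(\sigma/\|d\|)^2 .$$

**Theorem 2.** *For every $t\in\mathbb N$, the criterion $G_{t+1,\mathcal Y}$ has exactly one minimizing weight function up to a positive factor. It can be written as*

$$\varphi^*_{\mathcal Y}(i)=(\alpha(t)-\beta(t)\,i)^+,\qquad i=0,\dots,t-1,$$

*with $\alpha(t)>0$ and $\beta(t)>0$. Moreover, the pair $(\alpha(t),\beta(t))$ is the same for all $t\ge t_d$, for some positive integer $t_d\le 1+r$.*

The next lemma supplies the width of the weight function.

**Lemma 1.** *Let $r>0$. For every $t\in\mathbb N$, the equation*

$$\sum_{k=1}^t k\,(h-k)^+=r \tag{3}$$

*has a unique real solution $h_t$. It lies in $(1,1+r]$, and is the same for all $t\ge\lceil r\rceil$.*

For $r>0$ we prove Theorem 2 with $\alpha(t)=h_t-1$, $\beta(t)=1$ and $t_d=\lceil r\rceil$. The following remark is not used in that proof.

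**Remark 1 (Closed form).** Let $r>0$, let $N$ be the least positive integer with $N(N+1)(N+2)\ge 6r$, and put $n=\min\{t,N\}$. At an integer $h=\ell\in\{1,\dots,t\}$, the left side of (3) equals $(\ell-1)\ell(\ell+1)/6$. By monotonicity, $\ell<h_t$ holds precisely when this number is less than $r$, that is, when $\ell\le N$. Hence exactly the $n$ most recent measurements receive positive weight. Equation (3) becomes $\sum_{k=1}^n k(h_t-k)=r$, so

$$h_t=\frac{2n+1}{3}+\frac{2r}{n(n+1)} .$$

This is the rule of Jin et al. (2011, Remark 2), evaluated for equally spaced observations. It shows that one may also take $t_d=N$, where

$$N\le\min\big\{\lceil r\rceil,\ \lceil(6r)^{1/3}\rceil\big\}.$$

For example, $r=2$ and $t\ge2$ give $h_t=7/3$ and $x=(4/5,1/5,0,\dots,0)$.

### 3.3 Random walks

Let $m=1$ and $\varsigma>0$. Let $\mathcal Y$ consist of the processes whose increments $e(s)=Y(s)-Y(s-1)$ have mean zero, are uncorrelated, and satisfy $E[e(s)^2]\le\varsigma^2$. The starting value is irrelevant, because (2) depends only on the increments.

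**Theorem 3.** *Let $\sigma>0$. For every $t\in\mathbb N$, the criterion $G_{t+1,\mathcal Y}$ has exactly one minimizing weight function up to a positive factor. It is determined by the recursion*

$$\varphi^*_{\mathcal Y}(k-1)=\varphi^*_{\mathcal Y}(k)+\frac{\varsigma^2}{\sigma^2}\sum_{i=k}^{t-1}\varphi^*_{\mathcal Y}(i),\qquad k=1,\dots,t-1 .$$

## 4 Discussion

The difficulty in Theorem 2 is that one does not know beforehand which weights vanish. The proofs of den Boer (2013) and Jin et al. (2012) find this out from first-order conditions at an unknown minimizer. In our proof the same work is done by the inequality

$$h\le k+(h-k)^+,$$

which is tight wherever the triangular weight is positive. Averaging it and applying Cauchy-Schwarz gives the bound (5) below. This bound is valid for every $h$, and (3) is the condition under which the triangular weights attain it. The argument thus also explains where the equation for the width comes from.

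In the language of convex programming, (5) is a dual certificate, but no duality theory is needed to check it. It replaces the existence argument, the convexity argument and the analysis of first-order conditions. Theorem 3 is simplified in a similar way: the candidate is positive by construction, so there is no need to rule out minimizers on the boundary of the simplex.

The method relies on the worst-case criterion being a quadratic form in the weights. A natural question is whether equally short certificates exist for classes in which the worst-case process changes with the weights.

## Appendix: proofs

Throughout, $x\in\Delta_t$ is related to $\varphi$ by (1).

**Proof of Theorem 1.** Coordinate $j$ of the vector inside the norm in (2) is a.s. at most $2d_j$ in absolute value. All these bounds are attained by the path that equals $-d$ up to time $t$ and $d$ afterwards. Therefore $G_{t+1,\mathcal Y}(\varphi)=4\|d\|^2+\sigma^2\sum_kx_k^2$. By Cauchy-Schwarz, $1=(\sum_kx_k)^2\le t\sum_kx_k^2$, with equality for constant weights. ∎

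**Proof of Lemma 1.** The left side of (3) is continuous in $h$, zero for $h\le1$, and strictly increasing for $h\ge 1$. At $h=1+r$ its first term alone equals $r$. So there is a unique solution, and it lies in $(1,1+r]$. On this interval all terms with $k>\lceil r\rceil$ vanish, so the equation is the same for every $t\ge\lceil r\rceil$. ∎

**Proof of Theorem 2.** Put $\mu=\sum_k kx_k$. Every $Y\in\mathcal Y$ satisfies $|Y_j(t+1)-Y_j(t+1-k)|\le kd_j$ a.s., so the first term of (2) is at most $\|d\|^2\mu^2$. The path $Y(s)=\min\{s,t+1\}\,d$ attains this value. Hence

$$G_{t+1,\mathcal Y}(\varphi)=\|d\|^2\Big(\mu^2+r\sum_kx_k^2\Big). \tag{4}$$

If $r=0$, the only minimizer is $x=(1,0,\dots,0)$, and we take $\alpha(t)=\beta(t)=t_d=1$.

Let $r>0$. Put $h=h_t$, $w_k=(h-k)^+$ and $S=\sum_kw_k$, which is positive because $h>1$. Since $h\le k+w_k$, every $x\in\Delta_t$ satisfies

$$h\;\le\;\mu+\sum_kw_kx_k\;\le\;\Big(1+\frac1r\sum_kw_k^2\Big)^{1/2}\Big(\mu^2+r\sum_kx_k^2\Big)^{1/2}. \tag{5}$$

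The second step is Cauchy-Schwarz for the vectors $(1,w/\sqrt r)$ and $(\mu,\sqrt r\,x)$. It is an equality if and only if $rx=\mu w$.

By (4), this is a lower bound on $G_{t+1,\mathcal Y}(\varphi)$ that does not depend on $x$. It can be attained only if $x$ is proportional to $w$, that is, only at $x=w/S$. At that point both steps are equalities. The first is tight because $k+w_k=h$ whenever $w_k>0$, and the second because (3) gives $\mu=r/S$. So $w/S$ is the unique minimizer in $\Delta_t$.

Up to a positive factor, the optimal weight function is therefore $\varphi^*_{\mathcal Y}(i)=w_{i+1}=(h_t-1-i)^+$. By Lemma 1, the coefficients $\alpha(t)=h_t-1>0$ and $\beta(t)=1$ are constant from $t_d=\lceil r\rceil\le1+r$ onwards. ∎

**Proof of Theorem 3.** Write $X_j=\sum_{k=j}^tx_k$. The sum inside the norm in (2) equals $\sum_jX_j\,e(t+2-j)$. Its second moment is at most $\varsigma^2\sum_jX_j^2$, with equality if $e(2),\dots,e(t+1)$ have variance $\varsigma^2$. The other increments may be taken to be zero. Hence

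$$G_{t+1,\mathcal Y}(\varphi)=\varsigma^2\sum_jX_j^2+\sigma^2\sum_kx_k^2 .$$

Define positive numbers $w_t,\dots,w_1$ by $w_t=1$ and

$$w_{k-1}=w_k+\frac{\varsigma^2}{\sigma^2}W_k,\qquad W_k=\sum_{i=k}^tw_i,$$

for $k=t,\dots,2$, and put $W_1=\sum_i w_i$. The recursion says that $\varsigma^2\sum_{j=1}^kW_j+\sigma^2w_k$ has the same value $c>0$ for all $k$. Averaging with weights $x_k$ and applying Cauchy-Schwarz gives

$$c=\varsigma^2\sum_jW_jX_j+\sigma^2\sum_kw_kx_k\le\Big(\varsigma^2\sum_jW_j^2+\sigma^2\sum_kw_k^2\Big)^{1/2}G_{t+1,\mathcal Y}(\varphi)^{1/2}.$$

Equality holds if and only if $(X,x)$ is proportional to $(W,w)$, that is, $x=w/W_1$. So $\varphi^*_{\mathcal Y}(i)=w_{i+1}$ is the unique minimizer up to a positive factor, and it satisfies the stated recursion. ∎

## References

O. Anava and K. Y. Levy. $k^*$-nearest neighbors: from global to local. In *Advances in Neural Information Processing Systems 29*, 2016. arXiv:1701.07266.

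A. V. den Boer. Robust estimation of time-varying processes. Manuscript, University of Twente, July 25, 2013.

J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics*, 27(2):324–335, 1956.

Q. Jin, I. Grama, and Q. Liu. Removing Gaussian noise by optimization of weights in non-local means. arXiv:1109.5640, 2011.

Q. Jin, I. Grama, and Q. Liu. A new Poisson noise filter based on weights optimization. arXiv:1201.5968, 2012.

D. S. T. Keehan, E. J. Anderson, and W. Wiesemann. Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566, 2025. Revised November 2026.

I. L. Legostaeva. Of the trend detection problem for a stochastic sequence (in Russian). *Lithuanian Mathematical Journal*, 12(4):113–123, 1972.

I. L. Legostaeva and A. N. Shiryaev. Minimax weights in a trend detection problem for a stochastic process (in Russian). *Teoriya Veroyatnostei i ee Primeneniya*, 16(2):339–345, 1971.

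J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Annals of Statistics*, 6(5):1122–1137, 1978.

P. Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11:128–149, 1976.
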